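\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKE}{\ensuremath{\mathbf{LK}_{\mathcal E}}}
\newcommand{\LKIE}{\ensuremath{\mathbf{LKI}_{\mathcal E}}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\seq}{\vdash}
\newcommand{\impl}{\supset}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\row}{\mathit{row}}
\newcommand{\tab}{\mathit{tab}}
\newcommand{\Sk}{\mathrm{Sk}}

\title{Skolemization Is Not Conservative for Proof Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cut-elimination method CERES works on skolemized end-sequents, and so does its extension to proof schemata by Dunchev, Leitsch, Rukhaia and Weller. From a single proof the Skolem functions can always be removed again. We show that this is false for proof schemata with the ordinary eigenvariable condition. There is a sequent $S(n)$ with one strong quantifier whose Skolem form has a cut-free proof schema, while $S(n)$ has no proof schema and no proof by the induction rule, whatever cuts and primitive recursive definitions are used. Deskolemization remains possible for Skolem constants. It is also possible for a unary Skolem function in equality-free schemata that have no defined symbols and apply the function to a bound variable only in the skolemized assumption. In logic with equality it fails even without defined symbols. This last example also shows that, in first-order logic with equality and unrestricted cuts, a single Skolem axiom can shorten proofs non-elementarily, which answers a question of Pudl\'ak for that logic.

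\smallskip
\noindent \textbf{Keywords:} Skolemization, schemata, induction, finite-variable logic, proof length.
\end{abstract}

\section{Introduction}

Skolemization replaces the strong quantifiers of a sequent, i.e.\ those introduced by eigenvariable inferences, by new function symbols. It is a prerequisite of the cut-elimination method CERES~\cite{BL00}, whose proof projections could otherwise violate eigenvariable conditions. For a single proof nothing is lost in principle, since a sequent is provable if and only if its Skolem form is.

Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} extended CERES to {\em proof schemata}, which describe infinite sequences of proofs by primitive recursion. They skolemize the end-sequent of their running example and observe in a footnote that this does not affect their argument. Later work on the method retains the restriction to skolemized sequents~\cite{LPW,CLL}. In the example of~\cite{DLRW} the Skolem symbol is a constant. But their language allows every function symbol to be used in recursive definitions, so a Skolem {\em function} comes together with all its iterates. This suggests a question: if the Skolem form of $S(n)$ has a proof schema, does $S(n)$ have one?

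The answer is negative (Theorem~\ref{thm:main}). We give a sequent whose only strong quantifier is the one in the assumption $\forall x\exists y\, (x\prec y)$. Its Skolem form has a cut-free proof schema. The sequent itself has no proof schema, even with arbitrary cuts and with defined predicates that recurse through quantifiers, and it has no proof by the unrestricted induction rule. So formalizing an argument in skolemized form, as schematic CERES requires, can change what is provable.

We also examine the limits of this phenomenon. Skolem constants can always be removed. So can a unary Skolem function, if the schema uses neither equality nor defined symbols and applies the function to a bound variable only in the skolemized assumption (Theorem~\ref{thm:plain}). With equality and quantified cuts, on the other hand, there is a counterexample without any defined symbols (Theorem~\ref{thm:equality}).

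The closest earlier work we know of on induction is that of Hetzl and Vierling~\cite{HV}. They study induction on formulas containing Skolem symbols in one-sorted theories, and obtain conservativity when the Skolem functions are definable. For ordinary proofs the issue is the cost of deskolemization. Pudl\'ak asked whether a Skolem axiom can give a superexponential speed-up over predicate logic~\cite[Problem~22]{CK}. Avigad~\cite{Avigad} showed that the cost is polynomial in theories which code finite functions. Baaz, Hetzl and Weller~\cite{BHW} proved exponential upper and lower bounds for cut-free proofs, and Komara~\cite{Komara} gave an efficient elimination for a restricted class of proofs with cuts. We know of no earlier superpolynomial lower bound for proofs with unrestricted cuts. Our second counterexample yields a non-elementary one for logic with equality (Theorem~\ref{thm:speedup}). We do not settle Pudl\'ak's question without equality.

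The lower bounds adapt a technique of algebraic logic. Monk~\cite{Monk} used colourings without monochromatic triangles to construct algebras which satisfy the laws of logic with finitely many variables but, by Ramsey's theorem, have no representation. Our local semantics is a version of Maddux's cylindric bases~\cite{Maddux} for such colourings; see~\cite{HHM} for the connection with provability. What we add is that this obstruction survives arithmetic, recursive definitions and induction, while one Skolem function removes it.

Section~\ref{sec:notation} fixes the calculi, and Section~\ref{sec:positive} treats the cases where deskolemization succeeds. Section~\ref{sec:example} presents the main example and its cut-free schema. The local semantics is developed in Section~\ref{sec:local} and applied to the example in Section~\ref{sec:main}. Section~\ref{sec:equality} deals with equality and proof length.

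\section{Notations and Definitions}\label{sec:notation}

We use the schematic language of~\cite{DLRW}. It has a sort $\omega$ with symbols $0$ and $s$, and a sort $\iota$ of individuals. We identify numbers with numerals and write $t+j$ for $s^j(t)$. Function and predicate symbols are either {\em constant} (uninterpreted) or {\em defined}. A defined symbol $q$ comes with two rewrite rules
\[
q(0,\bar x)\to r_0,\qquad q(k+1,\bar x)\to r_1[q(k,\bar x)].
\]
The free variables of a right-hand side occur on the left, and all other defined symbols on the right precede $q$ in a well-founded order. If $q$ is a predicate symbol, the right-hand sides are formulas and may contain quantifiers, which do not bind $k$. Substitution avoids capture, and formulas are identified up to renaming of bound variables.

{\LK} is the classical sequent calculus with cut and atomic axioms. {\LKE} has in addition the rule $\Ecal$, which replaces an expression by one that is convertible to it under the rewrite rules. By splitting inferences we may assume that each $\Ecal$-inference is a single rewrite step, forward or backward. {\LKIE} extends {\LKE} by the induction rule
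\[
\frac{F(k),\Gamma\seq\Delta,F(k+1)}{F(0),\Gamma\seq\Delta,F(t)}
\]
for arbitrary formulas $F$ and terms $t$, where $k:\omega$ is an eigenvariable. None of these calculi has built-in equality. A calculus {\em with equality} also admits, as initial sequents, the instances of reflexivity, symmetry, transitivity and the congruence axioms for all symbols.

\begin{definition}[proof schema~\cite{DLRW}]\label{def:schema}
A {\em proof schema} consists of proof symbols $\psi_1,\ldots,\psi_l$. Each $\psi_\beta$ has an end-sequent $S_\beta(n,\bar x)$ with $n:\omega$, a {\em base proof} of $S_\beta(0,\bar x)$ and a {\em step proof} of $S_\beta(k+1,\bar x)$. These are {\LKE}-proofs, in which $k$ is not an eigenvariable and whose leaves may also be {\em proof links}. A link $\psi_{\beta'}(a,\bar t)$ is a leaf labelled $S_{\beta'}(a,\bar t)$. The following links are allowed in the proofs for $\psi_\beta$:
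\begin{itemize}
\item links $\psi_\beta(k,\bar t)$, in the step proof;
\item links $\psi_{\beta'}(a,\bar t)$ with $\beta'>\beta$. Here $a$ contains no variable but $k$ (none in a base proof), and its numerical instances rewrite to numerals.
\end{itemize}
The end-sequent of the schema is $S_1$. The schema is {\em cut-free} if all its base and step proofs are.
\end{definition}

For $\gamma\in\nats$, unfolding the links gives a proof of $S_\beta(\gamma,\bar x)$, called the {\em evaluation} of $\psi_\beta$ at $\gamma$.

Eigenvariables are ordinary first-order variables. The regularization procedure of~\cite{DLRW} afterwards renames them to indexed variables such as $x(k+1)$. This leaves the end-sequent unchanged, so our negative results also cover the schemata obtained in this way. They do not cover a calculus in which $x(k+1)$ may serve as an eigenvariable while the conclusion refers to $x(0),\ldots,x(k)$ through a defined symbol; see Section~\ref{sec:open}.

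\begin{definition}[Skolem form]
Let $S$ be a sequent $\forall\bar x\exists y\,A(\bar x,y),\Gamma\seq\Delta$ whose first formula is closed. Let $f$ be a constant function symbol which occurs neither in $S$ nor in the rewrite rules on which $S$ depends. The {\em Skolem form} of $S$, with respect to its first formula, is
\[
S^f\colon\quad \forall\bar x\,A(\bar x,f(\bar x)),\Gamma\seq\Delta.
\]
\end{definition}

\section{Deskolemization of Plain Schemata}\label{sec:positive}

We begin with two easy facts.

\begin{proposition}\label{prop:easy}
If $S$ has a proof schema, then so has $S^f$. The converse holds if $f$ has no arguments.
\end{proposition}
\begin{proof}
For the first claim, add a new first proof symbol. Its base and step proofs link to the old first symbol and cut with a proof of $\forall\bar x\,A(\bar x,f(\bar x))\seq\forall\bar x\exists y\,A(\bar x,y)$.

For the second claim, replace the constant $f$ by a new variable $z$. Make $z$ an additional argument of all proof symbols and of all defined symbols that depend on $f$. A new first proof symbol then links to the old one and applies $\exists\colon l$ with eigenvariable $z$.
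\end{proof}

For function symbols the classical technique is to replace Skolem terms by eigenvariables (see e.g.~\cite{Maehara}). It extends to the following schemata.

\begin{definition}[plain schema]
Let $f$ be unary and let $B$ be $\forall x\,A(x,f(x))$. A proof schema for $S^f$, without equality, is {\em plain} if
\begin{itemize}
\item it contains no defined symbols, and
\item whenever a formula of one of its sequents has a bound variable inside an argument of $f$, this formula is $B$ and stands in the antecedent.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:plain}
If $S^f$ has a plain proof schema, then $S$ has a proof schema. The new schema is cut-free if the given one is.
\end{theorem}
\begin{proof}
We may assume that $y$ occurs in $A(x,y)$. By an {\em $f$-term} we mean a term $f(t)$ without bound variables. For each $f$-term $u$ take a new variable $z_u$, and let ${}^*$ replace the maximal $f$-terms of an expression by their variables. For $u=f(t)$ let $H_u$ be the formula $A(t^*,z_u)$. Given a sequent $U$, form $U^\dagger$ as follows: delete $B$, apply ${}^*$, and add to the antecedent $\forall x\exists y\,A$ and the formulas $H_u$ for all $f$-terms $u$ in $U$, maximal or not. Then $(S^f)^\dagger=S$.

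{\em Inferences.} Suppose we have derived $U^\dagger$ with some additional hypotheses $H_u$, for terms $u$ not in $U$. Take a longest such $u$. It is not a subterm of any other term under consideration, so $z_u$ occurs only as the witness in $H_u$. Hence $\exists\colon l$, $\forall\colon l$ and a contraction remove $H_u$. By repetition we obtain $U^\dagger$.

It follows that every inference can be simulated on the translated sequents. If its principal formula is not $B$, apply the same rule to the starred formulas, and adjust the hypotheses by structural rules and the removal just described. Quantifier inferences stay correct because the quantified variable lies in no argument of $f$. In particular, an eigenvariable occurs in no $f$-term of the premise, and hence in no $H_u$. If $B$ is inferred from $A(t,f(t))$ by $\forall\colon l$, then the auxiliary formula translates to $H_{f(t)}$, and only the adjustment is needed. Weakenings and contractions of $B$ disappear, and $B$ is never a cut formula.

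{\em Links.} Let $U$ be the end-sequent of a proof symbol. Give this symbol the end-sequent $U^\dagger$, with the $z_u$ as additional arguments. Consider a link labelled $U\theta$, and let $\theta'$ map each old variable $x$ to $(x\theta)^*$ and each $z_u$ to $z_{u\theta}$. Then $(U\theta)^\dagger$ follows from the link $U^\dagger\theta'$ by weakenings and contractions.

{\em End-sequents.} The translated base and step proofs end in $(U(0))^\dagger$ and $(U(k+1))^\dagger$. Up to a renaming of the $z_u$ these are $U^\dagger(0)$ and $U^\dagger(k+1)$, provided that substituting $0$ or $k+1$ for $n$ identifies no two $f$-terms of $U$. We arrange this before translating.

Choose $d$ greater than all numerals in the end-sequents $S_\beta(n,\bar x)$. Substituting $d$ or $k+d+1$ for $n$ then identifies no two of their terms. Replace $\psi_\beta$ by a symbol $\psi'_\beta$ with end-sequent $S_\beta(n+d,\bar x)$. Its base proof is the evaluation of $\psi_\beta$ at $d$, and its step proof is the old one with $k+d$ in place of $k$. In the latter, a link whose first argument is a numeral is replaced by its evaluation. Every other link has the form $\psi_{\beta'}(k+d+j,\bar t)$ and is read as $\psi'_{\beta'}(k+j,\bar t)$. The result is a plain schema, and its translation is a schema for $S(n+d)$.

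Finally, for $j=d-1,\ldots,0$, add a new first symbol with end-sequent $S(n+j)$. Its base proof is the translation of the evaluation of the given schema at $j$. Its step proof is a link, with first argument $k$, to the symbol for $S(n+j+1)$. No cuts have been added.
\end{proof}

\section{Skolem Functions and Recursion}\label{sec:example}

The preceding proof needs one variable for each Skolem term of a sequent. With defined symbols, a single schematic term can evaluate to terms containing arbitrarily many Skolem terms. We now construct an example in which this is essential.

Consider an ordering $\prec$ without maximal elements whose pairs carry colours $c(x,y)$. Suppose that the colours of every increasing triple satisfy a condition $G$. Then for every $n$ there is a table of colours on $n$ positions in which all triples satisfy $G$: choose an increasing sequence of length $n$ and write down its colours.

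To formalize this we use individuals as lists, with the empty list $e$ and the list $u\cdot r$ obtained by adding $u$ to $r$. A {\em row} lists the colours between one position and the earlier ones, and a {\em table} is a list of rows. The atom $D(r,r',w)$ says that two positions with rows $r,r'$ can be joined by the colour $w$. The atom $E(t,r)$ says that the row $r$ can be added to the table $t$. The atom $T(i,t)$ says that $t$ is a correct table on $i$ positions.

\begin{definition}[table sequent]\label{def:table}
Let $\Lambda$ consist of the universal closures of the following formulas, where $i:\omega$ and all other variables have sort $\iota$:
\begin{align}
& x\preceq x \label{a1}\\
& x\prec y\land y\preceq z\impl x\prec z \label{a2}\\
& x\prec y\impl x\preceq y \label{a3}\\
& x\prec y\land y\prec z\impl G(c(x,y),c(x,z),c(y,z)) \label{a4}\\
& D(e,e,w) \label{a5}\\
& D(r,r',w)\land G(u,v,w)\impl D(u\cdot r,v\cdot r',w) \label{a6}\\
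& E(e,e) \label{a7}\\
& E(t,r')\land D(r,r',w)\impl E(r\cdot t,w\cdot r') \label{a8}\\
& T(0,e) \label{a9}\\
& T(i,t)\land E(t,r)\impl T(i+1,r\cdot t). \label{a10}
\end{align}
The {\em table sequent} is
\[
S(n)\colon\quad \forall x\exists y\,(x\prec y),\ \Lambda\ \seq\ \exists t\,T(n,t).
\]
\end{definition}

The table sequent contains no defined symbols and exactly one strong quantifier.

\begin{proposition}\label{prop:schema}
$S^f(n)$ has a cut-free proof schema.
\end{proposition}
\begin{proof}
Let $\Gamma$ be $\forall x\,(x\prec f(x)),\Lambda$. We define three function symbols:
\begin{align*}
p(0)&\to e, & p(k+1)&\to f(p(k)),\\
\row(0,x)&\to e, & \row(k+1,x)&\to c(p(k),x)\cdot\row(k,x),\\
\tab(0)&\to e, & \tab(k+1)&\to \row(k,p(k))\cdot\tab(k).
\end{align*}
The proof symbols and their end-sequents are
\[
\begin{array}{ll}
\psi_1(n)\colon & \Gamma\seq\exists t\,T(n,t),\\
\psi_2(n)\colon & \Gamma\seq T(n,\tab(n)),\\
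\psi_3(n,z)\colon & \Gamma,\ p(n)\preceq z\seq E(\tab(n),\row(n,z)),\\
\psi_4(n,y,z)\colon & \Gamma,\ p(n)\preceq y,\ y\prec z\seq D(\row(n,y),\row(n,z),c(y,z)).
\end{array}
\]
For every instance $K_1\land\cdots\land K_j\impl H$ of a member of $\Gamma$, with $j\geq 0$, the rule
\[
\frac{\Gamma,\Pi\seq K_1\quad\cdots\quad\Gamma,\Pi\seq K_j\qquad H,\Gamma,\Pi\seq\Delta}{\Gamma,\Pi\seq\Delta}
\]
is derivable by $\land\colon r$, $\impl\colon l$, $\forall\colon l$ and contractions. We use it in two ways. If the atoms $K_1,\ldots,K_j$ are in $\Pi$, it lets us {\em add} $H$ to the antecedent. If $\Delta$ is $H$, it {\em reduces} the goal to $K_1,\ldots,K_j$. Weakenings and $\Ecal$-inferences are left implicit.

The base proofs of $\psi_4,\psi_3,\psi_2$ use (\ref{a5}), (\ref{a7}), (\ref{a9}) respectively. That of $\psi_1$ uses (\ref{a9}) and $\exists\colon r$. The step proofs, read from the root upwards, are as follows.

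For $\psi_4$, the antecedent contains $f(p(k))\preceq y$ and $y\prec z$. Add $p(k)\prec f(p(k))$. Then add $p(k)\prec y$ by (\ref{a2}), $p(k)\preceq y$ by (\ref{a3}), and $G(c(p(k),y),c(p(k),z),c(y,z))$ by (\ref{a4}). By (\ref{a6}) the goal reduces to this last atom and to $D(\row(k,y),\row(k,z),c(y,z))$, which is supplied by the link $\psi_4(k,y,z)$.

For $\psi_3$, the antecedent contains $f(p(k))\preceq z$. Add $p(k)\prec z$ and $p(k)\preceq z$ as before, and $p(k)\preceq p(k)$ by (\ref{a1}). The goal is
\[
E\bigl(\row(k,p(k))\cdot\tab(k),\ c(p(k),z)\cdot\row(k,z)\bigr).
\]
By (\ref{a8}) it reduces to
\[
E(\tab(k),\row(k,z))\quad\mbox{and}\quad D(\row(k,p(k)),\row(k,z),c(p(k),z)).
\]
These are supplied by the links $\psi_3(k,z)$ and $\psi_4(k,p(k),z)$.

For $\psi_2$, add $p(k)\preceq p(k)$. By (\ref{a10}) the goal reduces to $T(k,\tab(k))$ and $E(\tab(k),\row(k,p(k)))$, which are supplied by the links $\psi_2(k)$ and $\psi_3(k,p(k))$.

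For $\psi_1$, apply $\exists\colon r$ to the link $\psi_2(k+1)$.
\end{proof}

In particular, each instance $S(\gamma)$ is valid. The obvious proof of $S(\gamma)$ keeps about $\gamma$ eigenvariables in one sequent. We have to show that no choice of cut formulas, recursive definitions or induction invariants reduces this number to a constant.

\section{Local Semantics}\label{sec:local}

Since the instances of $S(n)$ are valid, no structure with standard $\omega$ falsifies them. We therefore use a semantics in which a quantifier may pass from one structure to another. It is sound for proofs with few individual variables. Throughout this section $m\geq 1$ is fixed.

\begin{definition}[frame]
An {\em $m$-frame} is a finite set $P$ of {\em points}, disjoint from $\nats$, together with a map $h\colon P\to\nats$ and a colouring of the two-element subsets of $P$ by $1,\ldots,m$ which has no monochromatic triangle. The {\em individuals} of the frame are the elements of $\nats\cup P$.

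An {\em embedding} of frames is an injection which preserves $h$ and the colours. It acts on $\nats$ as the identity. A frame $P'$ {\em extends} $P$ if $P\subseteq P'$ and the inclusion is an embedding.
\end{definition}

Every subset of a frame is again a frame.

\begin{lemma}[amalgamation]\label{lem:amalg}
Let $P$ be a frame with at most $m$ points and let $Q\subseteq P$. Let $Q\cup\{b\}$ be a frame extending $Q$, with $b\notin P$. Then there is a frame on $P\cup\{b\}$ which extends both $P$ and $Q\cup\{b\}$.
\end{lemma}
\begin{proof}
The edges from $b$ to $Q$ use at most $|Q|$ colours. Give the $|P|-|Q|$ remaining edges at $b$ pairwise different colours, none of which is among these. A triangle contained in neither given frame has two edges at $b$, at least one of them new. These two edges have different colours.
\end{proof}

\begin{definition}[interpretation]
An {\em $m$-interpretation} assigns to every $m$-frame $P$ a structure for the constant symbols, such that
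\begin{itemize}
\item the sort $\omega$ is $\nats$, with the usual $0$ and $s$;
\item the sort $\iota$ is $\nats\cup P$;
\item equality, if present, is identity;
\item every embedding of frames is an embedding of the assigned structures.
\end{itemize}
\end{definition}

Defined function symbols are interpreted by recursion on $\nats$, according to their rewrite rules. By induction, embeddings preserve them too. Hence, if the variables of a term have values in $\nats\cup Q$ for some $Q\subseteq P$, then so does the term.

Let $\alpha$ assign values in a frame to the free variables of a formula $F$. The {\em support} of $F$ under $\alpha$ is the set of points among these values. When we move to another frame, we keep only the part of $\alpha$ that is needed.

\begin{definition}[local truth]
Given an $m$-interpretation, the relation $P,\alpha\Vdash F$ is defined as follows.
\begin{itemize}
\item Atoms with a constant predicate symbol are evaluated in the structure assigned to $P$.
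\item The connectives are classical, and quantifiers of sort $\omega$ range over $\nats$.
\item For $x:\iota$, we have $P,\alpha\Vdash\exists x\,F$ iff there are a frame $P'$ extending the support of $\exists x\,F$ under $\alpha$ and an individual $b$ of $P'$ such that $P',\alpha[x\mapsto b]\Vdash F$. We read $\forall x$ as $\neg\exists x\neg$.
\item Let $q$ be a defined predicate symbol, and let $t,\bar t$ have the values $\gamma,\bar a$. Then $q(t,\bar t)$ has the truth value in $P$ of the right-hand side of the rule for $q(\gamma,\bar x)$. Here $\bar x$ is assigned $\bar a$, and $k$ is assigned $\gamma-1$ if $\gamma>0$.
\end{itemize}
A sequent {\em holds} at $P,\alpha$ if some formula of its antecedent is false there or some formula of its succedent is true there. It is {\em locally valid} if it holds at all $P,\alpha$.
\end{definition}

This is a recursion on the order of the defined predicate symbols, then on the value of their first argument, and then on formulas. Truth depends only on the values of the free variables, and not on the names of bound variables.

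\begin{lemma}\label{lem:local}
Local truth has the following properties.
\begin{enumerate}
\item[(a)] Embeddings of frames preserve the truth value of every formula.
\item[(b)] Let $x:\iota$, and let $Q\subseteq P$ have at most $m$ points and contain the support of $\exists x\,F$ under $\alpha$. Then $P,\alpha\Vdash\exists x\,F$ iff $P',\alpha[x\mapsto b]\Vdash F$ for some extension $P'$ of $Q$ and some individual $b$ of $P'$.
\item[(c)] Let $\theta$ be a substitution such that at most $m$ individual variables, free or bound, occur in $F\theta$. Let $\alpha_\theta$ assign to each variable $x$ the value of $x\theta$ under $\alpha$. Then $P,\alpha\Vdash F\theta$ iff $P,\alpha_\theta\Vdash F$.
\item[(d)] Suppose that $F$ rewrites to $F'$ in one step, and that at most $m$ individual variables occur in $F$ and $F'$ together. Then $F$ and $F'$ have the same truth value at all $P,\alpha$.
\end{enumerate}
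\end{lemma}
\begin{proof}
(a) We use induction along the definition of $\Vdash$. Only the clause for individual quantifiers needs attention. An embedding restricts to an isomorphism between the two supports, and every extension of one support can be copied to an isomorphic extension of the other. The induction hypothesis applies to this isomorphism.

(b) Let $Q_0$ be the support. Every extension of $Q$ extends $Q_0$, which gives one direction. Conversely, let $b$ be a witness in an extension of $Q_0$. If $b\in\nats\cup Q_0$, then by (a) it is a witness in $Q_0$, and hence in $Q$. Otherwise, by (a), we may restrict the extension to $Q_0\cup\{b\}$ and rename $b$ so that $b\notin Q$. Lemma~\ref{lem:amalg} provides a frame on $Q\cup\{b\}$, and by (a) the point $b$ is a witness there.

(c) We use induction on $F$. The truth value of an atom, defined or not, depends only on the values of its arguments. Connectives and quantifiers of sort $\omega$ are treated as usual. Let $F$ be $\exists x\,F_0$ with $x:\iota$. We may assume that $F\theta$ is $\exists x\,(F_0\theta)$, where $\theta$ neither moves nor introduces $x$. Let $Q$ be the support of $F\theta$ under $\alpha$. It has at most $m$ points and contains the support of $F$ under $\alpha_\theta$. By (b), both sides can be evaluated by looking for a witness in the extensions of $Q$. There the induction hypothesis applies.

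(d) A step for a function symbol changes no value of a term, and hence no truth value of an atom. In a step for a predicate symbol, the rewritten atom and its replacement have the same truth value, by the definition of $\Vdash$ and (c). We proceed by induction on the surrounding formula. At an individual quantifier we apply (b) to both formulas, taking for $Q$ the union of their supports.
\end{proof}

\begin{theorem}[local soundness]\label{thm:sound}
Let $\Psi$ be a proof schema or an {\LKIE}-proof, with or without equality, in which at most $m$ individual variables occur, free or bound. Then the end-sequent of $\Psi$ is locally valid in every $m$-interpretation.
\end{theorem}
\begin{proof}
Axioms, including equality axioms, hold everywhere. The structural rules, cut and the propositional rules preserve local validity because the connectives are classical. The rule $\Ecal$ is covered by Lemma~\ref{lem:local}(d). By Lemma~\ref{lem:local}(c), the usual arguments apply to quantifiers of sort $\omega$ and to the induction rule, since $\omega$ is standard.

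For individual quantifiers it suffices, by duality, to consider $\exists$. If $F(t)$ is true at $P,\alpha$, then by (c) the value of $t$ is a witness for $\exists x\,F(x)$ in $P$ itself. This covers $\exists\colon r$. Now consider an inference
\[
\frac{F(y),\Gamma\seq\Delta}{\exists x\,F(x),\Gamma\seq\Delta}
\]
whose conclusion fails at $P,\alpha$. Let $Q$ be the set of points assigned to the free variables of the conclusion. Then $|Q|\leq m$. By (b), there is a witness $b$ for $\exists x\,F(x)$ in an extension $P'$ of $Q$. By (a), the formulas of $\Gamma$ and $\Delta$ have the same values in $P$, $Q$ and $P'$. As $y$ does not occur in the conclusion, (c) shows that the premise fails at $P',\alpha[y\mapsto b]$. This proves the theorem for {\LKIE}-proofs.

The same arguments show that an inference preserves validity under all assignments which give a fixed value to $k$, as long as $k$ is not its eigenvariable. Let $\Psi$ be a schema. We show that $S_\beta(n,\bar x)$ holds at all $P,\alpha$, by downward induction on $\beta$ and a side induction on $\gamma=\alpha(n)$. Use the base proof if $\gamma=0$, and otherwise the step proof with the value $\gamma-1$ for $k$. By (c) and the two induction hypotheses, all its links hold under the assignments in question. Hence so does its end-sequent, and the claim follows by (c).
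\end{proof}

\section{The Failure of Deskolemization}\label{sec:main}

We now interpret the symbols of the table sequent. In a frame $P$, extend $h$ to all individuals by $h(a)=-1$ for $a\in\nats$. Let $x\prec y$ mean $h(x)<h(y)$, and let $x\preceq y$ mean $h(x)\leq h(y)$. Let $c(x,y)$ be the colour of $\{x,y\}$ if $x$ and $y$ are distinct points, and $0$ otherwise.

The remaining symbols are first defined on $\nats$. Put $e=0$ and $u\cdot r=2^u(2r+1)$. Let $G(u,v,w)$ mean that $u,v,w\in\{0,\ldots,m\}$ and that they are not all equal. Let $D,E,T$ be the least relations on $\nats$ satisfying (\ref{a5})--(\ref{a10}). We extend $\cdot$, $G$, $D$, $E$, $T$ to all individuals by reading every point as $0$.

Every other constant function symbol denotes the function with value $0$, and every other constant predicate symbol, except equality, denotes the empty relation. All these functions and relations are respected by embeddings. So we have an $m$-interpretation.

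\begin{proposition}\label{prop:false}
If $\gamma\geq 3(m+1)!$, then $S(\gamma)$ is not locally valid in this interpretation.
\end{proposition}
\begin{proof}
The sentence $\forall x\exists y\,(x\prec y)$ is locally true, because a frame with at most one point can be extended by a point with an arbitrary value of $h$.

The universal closure of a quantifier-free formula is locally true if the formula holds in all frames under all assignments. This is clear for (\ref{a1})--(\ref{a3}) and (\ref{a5})--(\ref{a10}). For (\ref{a4}), let $x\prec y\prec z$. Then $y$ and $z$ are distinct points. If $x$ is a number, then $c(x,y)=0\neq c(y,z)$. Otherwise $x,y,z$ are distinct points, and their triangle is not monochromatic. Thus the antecedent of $S(\gamma)$ is locally true.

It remains to show that $T(\gamma,t)$ holds for no $t\in\nats$. Every number is a list in a unique way. Define length and entries by $|e|=0$, $|u\cdot r|=|r|+1$, $(u\cdot r)_{|r|}=u$, and $(u\cdot r)_a=r_a$ for $a<|r|$. Induction on the generation of $D$, $E$ and $T$ gives, in this order:
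\begin{itemize}
\item If $D(r,r',w)$, then $|r|=|r'|$ and $G(r_a,r'_a,w)$ for all $a<|r|$.
\item If $E(t,r)$, then $|t|=|r|$, $|t_b|=b$ for all $b<|t|$, and $G((t_b)_a,r_a,r_b)$ for all $a<b<|t|$.
\item If $T(i,t)$, then $|t|=i$, $|t_b|=b$ for all $b<i$, and $G((t_b)_a,(t_d)_a,(t_d)_b)$ for all $a<b<d<i$.
\end{itemize}
Suppose $T(\gamma,t)$. As $\gamma\geq 3$, every pair $a<b<\gamma$ lies in a triple. So $(t_b)_a$ defines a colouring of these pairs by $0,\ldots,m$ without monochromatic triangles. But every colouring of the complete graph on at least $3\cdot q!$ vertices by $q$ colours has a monochromatic triangle~\cite{GG}. Taking $q=m+1$ gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $S(n)$ be the table sequent. Its Skolem form has a cut-free proof schema. But $S(n)$ has neither a proof schema nor an {\LKIE}-proof, with or without equality, in any extension of the language by constant and defined symbols.
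\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:schema}. A proof schema or {\LKIE}-proof of $S(n)$ is a finite object, so for some $m\geq 1$ it contains at most $m$ individual variables. By Theorem~\ref{thm:sound}, $S(n)$ would be locally valid in the interpretation above. Assigning $3(m+1)!$ to $n$ contradicts Proposition~\ref{prop:false}.
\end{proof}

By Proposition~\ref{prop:easy}, the arity of the Skolem function in Theorem~\ref{thm:main} is minimal. The schema of Proposition~\ref{prop:schema} satisfies the second condition in the definition of plain schemata, so the first condition cannot be omitted from Theorem~\ref{thm:plain}.

\section{Equality and Proof Length}\label{sec:equality}

In the presence of equality, quantified cut formulas can take over the role of the defined symbols. We show this for Ramsey's theorem itself.

\subsection{A Counterexample without Defined Symbols}

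All symbols of the following theory have arguments and values of sort $\iota$. There is a unary predicate $N$ for numbers, with a zero $o$ and a successor $a^+$. Quantifiers over $a,b,d,j,\sigma$, and over their primed versions, are relativized to $N$. The atom $M(\sigma,a,j)$ says that the pair $(a,j)$ belongs to the finite set coded by $\sigma$. The atom $V(a,x)$ says that $x$ belongs to the $a$-th class of vertices.

\begin{definition}[Ramsey sequent]
The finite set $\Theta$ consists of the universal closures of the following statements:
\begin{enumerate}
\item[(i)] $N(o)$; $N(a^+)$; $<$ is a strict linear order on $N$; $\neg\, a<o$; and $a<b^+\leftrightarrow a<b\lor a=b$;
\item[(ii)] $g(a,o)=a^+$ and $g(a,b^+)=g(g(a,b),b)$;
\item[(iii)] $\exists\sigma\forall a\forall j\,\neg M(\sigma,a,j)$, and
\[
\exists\sigma'\forall a'\forall j'\,\bigl(M(\sigma',a',j')\leftrightarrow M(\sigma,a',j')\lor(a'=a\land j'=j)\bigr);
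\]
\item[(iv)] $\exists x\,V(a,x)$ and $N(c(x,y))$;
\item[(v)] if $a<b<d$, $V(a,x)$, $V(b,y)$ and $V(d,z)$, then $c(x,y)$, $c(x,z)$, $c(y,z)$ are not all equal.
\end{enumerate}
The {\em Ramsey sequent} is
\[
R(u)\colon\quad \Theta\seq\exists x\exists y\,\neg\, c(x,y)<u.
\]
Let $A(x,y)$ be $(\exists z\,V(x,z))\impl V(x,y)$. The sentence $\forall x\exists y\,A(x,y)$ is valid. We write $\Sk$ for its {\em Skolem axiom} $\forall x\,A(x,f(x))$.
\end{definition}

The next lemma arranges the usual proof of Ramsey's theorem, by passing to monochromatic neighbourhoods, as a single induction.

\begin{lemma}\label{lem:inductive}
There is a formula $I(u)$ such that $\Theta$ and $\Sk$ imply, in logic with equality,
\[
I(o),\quad \forall u\,(I(u)\impl I(u^+)),\quad \forall u\,\bigl(I(u)\impl N(u)\land\exists x\exists y\,\neg\, c(x,y)<u\bigr).
\]
\end{lemma}
\begin{proof}
We argue in an arbitrary model of $\Theta$ and $\Sk$. There $V(a,f(a))$ holds for all $a\in N$. Write $\bar c(a,b)$ for $c(f(a),f(b))$, and put
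\[
X_\sigma=\{b\in N\mid \forall a\forall j\,(M(\sigma,a,j)\impl a<b\land\bar c(a,b)=j)\}.
\]
Call $\sigma$ a {\em $j$-witness} if $X_\sigma$ is unbounded in $N$ and, for every $a\in X_\sigma$, we have $\bar c(a,b)<j$ for all sufficiently large $b\in X_\sigma$. Let $I(u)$ say that $N(u)$ holds and that there is no $u$-witness. This is a first-order formula.

An $o$-witness would give $a,b$ with $\bar c(a,b)<o$. Hence $I(o)$ holds.

Next let $\sigma$ be a $j^+$-witness. We find a $j$-witness. For $a\in X_\sigma$ put
\[
Y_a=\{b\in X_\sigma\mid a<b\land\bar c(a,b)=j\}.
\]
If every $Y_a$ is bounded, then $\sigma$ is a $j$-witness. Otherwise fix $a$ with $Y_a$ unbounded, and use (iii) to add $(a,j)$ to $\sigma$. The resulting $\sigma'$ satisfies $X_{\sigma'}=Y_a$; here we use that $a'=a$ implies $f(a')=f(a)$. Let $b\in Y_a$. By (v), $\bar c(b,d)\neq j$ for all $d\in Y_a$ above $b$. Since $Y_a\subseteq X_\sigma$, we also have $\bar c(b,d)<j^+$ for all sufficiently large $d\in Y_a$. So $\sigma'$ is a $j$-witness. This proves $I(j)\impl I(j^+)$.

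Finally, suppose that $N(u)$ holds and that all colours are below $u$. For a code $\sigma$ of the empty set we have $X_\sigma=N$, which is unbounded. So $\sigma$ is a $u$-witness, and $I(u)$ fails.
\end{proof}

\begin{lemma}\label{lem:ramseyfalse}
For every $m\geq 1$ there is an $m$-interpretation in which $o$, ${}^+$ and $g$ denote, on $\nats$, zero, successor and $a+2^b$, and in which $R(u)$ fails when $u$ has the value $m+1$.
\end{lemma}
\begin{proof}
Let $N$ denote $\nats$, with the usual order and the stated functions. Let $M$ denote membership with respect to an enumeration of the finite sets of pairs of numbers. If an argument is a point, these predicates are false and these functions have the value $0$. Let $V(a,x)$ mean that $x$ is a point with $h(x)=a$. Interpret $c$, and all symbols foreign to $\Theta$, as in Section~\ref{sec:main}.

By Lemma~\ref{lem:local}(a) and induction on formulas, a sentence all of whose quantifiers are relativized to $N$ has its standard truth value. This covers (i)--(iii). The first part of (iv) is witnessed by frames with one point. Its second part and (v) hold in all frames under all assignments. Finally, $c(x,y)<m+1$ holds in all frames for all $x,y$.
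\end{proof}

Let $v\colon\omega\to\iota$ be a constant function symbol. Let $S_=(n)$ be the sequent obtained from $R(v(n))$ by prefixing the assumptions
\[
\forall x\exists y\,A(x,y),\qquad v(0)=o,\qquad \forall i\,\bigl(v(i+1)=v(i)^+\bigr).
\]

\begin{theorem}\label{thm:equality}
In logic with equality, $S_=^f(n)$ has a proof schema without defined symbols, whereas $S_=(n)$ has neither a proof schema nor an {\LKIE}-proof.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the antecedent of $S_=^f(n)$. By Lemma~\ref{lem:inductive} and the completeness theorem, there are proofs of $\Gamma\seq I(v(0))$ and of $I(v(k)),\Gamma\seq I(v(k+1))$. With one link and one cut they define a proof symbol with end-sequent $\Gamma\seq I(v(n))$. A new first symbol links to it and cuts with the third assertion of Lemma~\ref{lem:inductive}. This is the required schema.

Suppose that $S_=(n)$ has a schema or an {\LKIE}-proof with at most $m$ individual variables. Take the interpretation of Lemma~\ref{lem:ramseyfalse}, with $v$ now denoting the inclusion of $\nats$ into the individuals. The two assumptions on $v$ are locally true. So is $\forall x\exists y\,A(x,y)$: for a number $x$ choose a point $y$ with $h(y)=x$, and for a point $x$ the premise of $A$ is false. Thus $S_=(n)$ fails when $n$ has the value $m+1$, contradicting Theorem~\ref{thm:sound}.
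\end{proof}

\subsection{A Non-Elementary Speed-Up}

The schema above iterates one fixed first-order formula. Its instances can therefore be compressed by the shortening of inductive formulas, a method going back to Gentzen and Solovay (see~\cite{Pudlak}).

The {\em size} of a proof is its number of symbols. Put $2_0=1$ and $2_{\gamma+1}=2^{2_\gamma}$. Define closed terms by $t_0=o^+$ and $t_{\gamma+1}=g(o,t_\gamma)$. The sequents $R(t_\gamma)$ belong to ordinary one-sorted logic, have size $O(\gamma)$, and do not contain $f$.

\begin{theorem}\label{thm:speedup}
In {\LK} with equality and cut, the sequents $R(t_\gamma)$ with the additional assumption $\Sk$ have proofs of size polynomial in $\gamma$. The sequents $R(t_\gamma)$ themselves are provable too, but for $\gamma\geq 1$ each of their proofs contains at least $2_\gamma$ different variables.
\end{theorem}
\begin{proof}
Call a formula $J(u)$ {\em inductive} if it holds for $o$, is preserved by ${}^+$, and implies $N(u)$. Under $\Theta$ and $\Sk$, the formula $I_0=I$ of Lemma~\ref{lem:inductive} is inductive. Define
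\[
I_{r+1}(u)\ :\leftrightarrow\ N(u)\land\forall x\,\bigl(I_r(x)\impl I_r(g(x,u))\bigr).
\]
If $I_r$ is inductive, then so is $I_{r+1}$. Indeed, $I_{r+1}(o)$ follows from $g(x,o)=x^+$. And if $I_{r+1}(u)$ and $I_r(x)$ hold, then two applications of the former give $I_r(g(g(x,u),u))$, which is $I_r(g(x,u^+))$. Taking $x=o$ in the definition also shows that $I_{r+1}(u)$ implies $I_r(g(o,u))$.

Hence we obtain successively $I_\gamma(t_0),I_{\gamma-1}(t_1),\ldots,I_0(t_\gamma)$. The last formula gives the succedent of $R(t_\gamma)$, by Lemma~\ref{lem:inductive}. The whole argument consists of $O(\gamma)$ instances of finitely many fixed proofs. If the $I_r$ are written out, it has size $2^{O(\gamma)}$, which already suffices for a non-elementary gap. If they are kept as explicitly defined predicates, it has polynomial size. By a theorem of Avigad~\cite{Avigad}, nested explicit definitions can be eliminated in polynomial time from proofs in any first-order theory which proves that there are two distinct elements. As $\Theta$ proves $o\neq o^+$, the first claim follows.

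Every model of $\Theta$ can be expanded to a model of $\Sk$. So $R(t_\gamma)$ is valid, and hence provable. Suppose that a proof contains at most $m=2_\gamma-1$ variables. In the interpretation of Lemma~\ref{lem:ramseyfalse}, the term $t_\gamma$ has the value $2_\gamma=m+1$. So $R(t_\gamma)$ is not locally valid, contradicting Theorem~\ref{thm:sound}.
\end{proof}

The lower bound counts variables, so it holds for tree-like and dag-like proofs alike. It is consistent with Avigad's polynomial elimination of Skolem functions, which requires codes for finite functions on the whole domain. The theory $\Theta$ provides codes only for finite sets of pairs of numbers. The Skolem function is what makes these codes available for the vertices.

\section{Open Problems}\label{sec:open}

Theorem~\ref{thm:main} uses recursive definitions involving the Skolem function, and Theorem~\ref{thm:equality} uses its congruence axiom. We do not know whether every schema that has neither defined symbols nor equality can be deskolemized. Theorem~\ref{thm:plain} does not settle this, since cut formulas may apply the Skolem function to bound variables. Likewise, our proof of Theorem~\ref{thm:speedup} does not carry over to logic without equality.

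It is also natural to look for an extension of proof schemata that is closed under deskolemization. By Theorem~\ref{thm:main}, unrestricted induction does not suffice. One candidate is to let the indexed variables of~\cite{DLRW} do more than rename: $x(k+1)$ could serve as an eigenvariable while $x(0),\ldots,x(k)$ remain in the conclusion, with the eigenvariable condition checked on every evaluation. Theorem~\ref{thm:sound} does not apply to such a rule. It would be useful to know whether it allows every cut-free schema to be deskolemized, and whether a decidable side condition is enough for this purpose.

\end{document}
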